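\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts, amsmath, amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{Problem}{Problem}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\innprod}[2]{\left\langle #1, #2 \right\rangle}

\title{A short convergence proof for the Rank-one Residue Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Ho, Van Dooren and Blondel that
the limit points of the Rank-one Residue Iteration (RRI, also called HALS) are stationary
for the nonnegative matrix factorization problem. We follow the error matrix instead of
the factors, and read the optimality conditions for each rank-one term from its last
update and its next one. The proof needs no result on block coordinate descent, no
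uniqueness of minimizers, no compactness and no separate treatment of zero columns.
It covers columns that vanish only in the limit, a case which the original argument
omits and which we show to occur. It also applies to the damped method and yields an
explicit rate.
\end{abstract}

\section{Introduction}

Nonnegative data, such as images or word counts, are often described as sums of a few
nonnegative parts. If the data points are the columns of an $m \times n$ matrix $A$,
this amounts to an approximation
$$
A \approx UV^T = \sum_{t=1}^r u_tv_t^T, \qquad u_t \in \mathbb{R}^m_+, \ v_t \in \mathbb{R}^n_+,
$$
known as a Nonnegative Matrix Factorization (NMF) \cite{paatero, leeseung}. A standard
way to compute one is to optimize the $2r$ vectors $u_t$ and $v_t$ one after the other.
This method was found by Cichocki, Zdunek and Amari \cite{cichocki}, who named it
Hierarchical Alternating Least Squares (HALS), and independently by Ho, Van Dooren and
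Blondel \cite{hvb}, who named it Rank-one Residue Iteration (RRI).

The main theorem of \cite{hvb}, Theorem 5.1 there, asserts that the limit points of the
method are stationary. The difficulty lies in small columns. When $u_t$ is close to
zero, the cost hardly depends on $v_t$, so a small decrease of the cost does not force
a small change of $v_t$.

Throughout, inequalities between vectors or matrices are meant entry by entry, $[x]_+$
is the vector with entries $\max(x_i, 0)$, and $\circ$ is the entrywise product. We write
$\innprod{X}{Y} = \mathrm{trace}(X^TY)$, and $\|\cdot\|$ is the Euclidean norm of a vector
or the Frobenius norm of a matrix.

The present paper proves the theorem \emph{without showing that the factors change
little}. It is enough that the error matrix $UV^T - A$ changes little, and this follows
by expanding a square. The reason is that the optimality conditions for a pair
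$(u_t, v_t)$ involve the other pairs only through the error matrix.

We state these conditions in Section \ref{Se:kkt} and discuss earlier proofs in Section
\ref{Se:existing}. Section \ref{Se:rri} contains the new proof, which consists of Lemma
\ref{le:step} and Theorem \ref{th:main}, followed by its variants. Section
\ref{Se:example} gives an example with a vanishing column, and a brief conclusion follows.

\section{Nonnegativity constraint} \label{Se:kkt}

\begin{Problem}[NMF] \label{pr:nmf}
For a matrix $A \in \mathbb{R}^{m \times n}_+$ and an integer $r \ge 1$, minimize
$$
F(U,V) = \tfrac{1}{2}\|A - UV^T\|^2 \quad \text{over} \quad
U \in \mathbb{R}^{m \times r}_+, \ V \in \mathbb{R}^{n \times r}_+.
$$
\end{Problem}

We call $G = UV^T - A$ the \emph{error matrix}. The gradients of $F$ with respect to $U$
and $V$ are $GV$ and $G^TU$.

\begin{Definition}[Stationary point]
A pair $U, V \ge 0$ is stationary when it satisfies the Karush-Kuhn-Tucker conditions
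$$
GV \ge 0, \qquad G^TU \ge 0, \qquad U \circ (GV) = 0, \qquad V \circ (G^TU) = 0.
$$
\end{Definition}

The entries of $u_t \circ (Gv_t)$ add up to $u_t^TGv_t$, and so do those of
$v_t \circ (G^Tu_t)$. Since nonnegative numbers with sum zero are all zero, a pair
$U, V \ge 0$ is stationary if and only if
\begin{equation} \label{kkt}
Gv_t \ge 0, \qquad G^Tu_t \ge 0, \qquad u_t^TGv_t = 0 \qquad (t = 1, \ldots, r).
\end{equation}

\section{Existing convergence proofs} \label{Se:existing}

We recall earlier work for comparison and credit. None of its results is used below.

\subsection{Unique block minimizers}

The proof in \cite{hvb} shows that an update is the unique minimizer of its subproblem
when the columns are nonzero. It splits the run into two phases, removes the columns that
have become zero, applies Proposition 2.7.1 of Bertsekas \cite{bertsekas} to the others,
and finally restores the zero columns. The main work is inside that proposition. It
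shows, block by block and by contradiction, that the steps tend to zero along a
convergent subsequence: otherwise a limit of normalized steps would give a whole segment
of block minimizers at the limit point.

Uniqueness is thus needed \emph{at the limit point}, whereas \cite{hvb} checks it along
the iterates. Section \ref{Se:example} shows that the two can differ.

\subsection{Safeguards and variants}

One can avoid small columns by changing the algorithm. The damped method of \cite{hvb}
adds a proximal term. Gillis and Glineur \cite{gillis} keep all entries above some
$\epsilon > 0$ and obtain stationarity for the problem restricted in this way. Sano,
Migita and Takahashi \cite{sano} modify the update and apply Zangwill's convergence
theorem. One can also assume a lower bound on the column norms, as is done for a
regularized variant in \cite{qi}.

The closest result without such an assumption is that of Hou, Chu and Liao \cite{hou},
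who establish subsequential convergence to stationary points for the variant called
Fast-HALS. Our account of their paper rests on its abstract, and we have not compared
the two proofs line by line.

\subsection{Two blocks and projections}

Our argument combines two known ideas. The first is that alternating minimization over
\emph{two} blocks needs no uniqueness, because one block has just been optimized and the
other is about to be; see Grippo and Sciandrone \cite{grippo} and Tseng \cite{tseng}. For
$N$ blocks and a general nonconvex cost, these authors still impose a uniqueness-type
condition on $N-2$ of the blocks.

The second is to regard a least squares update as a projection, and to follow the product
of the factors. Espig, Hackbusch and Khachatryan \cite{espig} do this for unconstrained
tensor approximation. Their stationarity theorem assumes that the factors are bounded and
that the subproblems do not lose rank in the limit.

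What we add is the observation that the second idea lets us apply the first one to
\emph{each pair $(u_t, v_t)$ separately}. All the extra hypotheses then disappear.

\section{Rank-one Residue Iteration} \label{Se:rri}

\subsection{A single update}

Algorithm \ref{alg:rri} is the method of \cite{hvb}, run without a stopping test. As in
that paper, a quotient with zero numerator is taken to be the zero vector. This covers
every case in which a denominator is zero.

\begin{algorithm}[htb]
\caption{(RRI)}
\label{alg:rri}
\begin{algorithmic}[1]
\STATE Choose any $U \ge 0$ and $V \ge 0$
\LOOP
\FOR{$t = 1$ to $r$}
\STATE $R_t = A - \sum_{i \neq t} u_iv_i^T$
\STATE $v_t \leftarrow [R_t^Tu_t]_+ \, / \, \|u_t\|^2$
\STATE $u_t \leftarrow [R_tv_t]_+ \, / \, \|v_t\|^2$
\ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

An \emph{update} is the replacement of one vector, and a \emph{sweep} is one pass through
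all $2r$ vectors.

\begin{Lemma} \label{le:step}
If an update changes $v_t$ into $\hat v_t$ and the error matrix $G$ into $\hat G$, then
\begin{gather}
\hat G^Tu_t \ge 0, \qquad u_t^T\hat G\hat v_t = 0, \label{half} \\
\|G - \hat G\|^2 \le \|G\|^2 - \|\hat G\|^2. \label{descent}
\end{gather}
Likewise, an update of $u_t$ gives $\hat Gv_t \ge 0$, $\hat u_t^T\hat Gv_t = 0$ and
\eqref{descent}.
\end{Lemma}

\begin{proof}
Put $x = R_t^Tu_t$, so that $\|u_t\|^2\hat v_t = [x]_+$, even if $u_t = 0$. Since
$\hat G = u_t\hat v_t^T - R_t$, we have
$$
\hat G^Tu_t = [x]_+ - x = [-x]_+.
$$
This vector is nonnegative and vanishes wherever $\hat v_t$ is positive, which proves
\eqref{half}. Next, $G - \hat G = u_t(v_t - \hat v_t)^T$, so \eqref{half} and $v_t \ge 0$ give
$$
\|G\|^2 - \|\hat G\|^2 - \|G - \hat G\|^2 = 2\innprod{\hat G}{G - \hat G}
= 2u_t^T\hat Gv_t \ge 0.
$$
Transposing gives the statement for $u_t$.
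\end{proof}

\subsection{Convergence}

A superscript $k$ denotes the value after $k$ updates. The iterates at the ends of the
sweeps form a subsequence of $(U^k, V^k)$, so the theorem applies to them in particular.

\begin{Theorem} \label{th:main}
All limit points of the sequence $(U^k, V^k)$ of Algorithm \ref{alg:rri} are stationary.
\end{Theorem}

\begin{proof}
Summing \eqref{descent} gives $\sum_k \|G^{k+1} - G^k\|^2 \le \|G^0\|^2$. Hence
$G^{k+1} - G^k \to 0$.

Fix $t$ and let $k \ge 2r$. Among the updates of the pair $(u_t, v_t)$, consider the last
one with index $\ell \le k$ and the first one with index greater than $k$. As the two
vectors take turns, one of these updates, with index $p$, acts on $u_t$, and the other,
with index $q$, acts on $v_t$. Between them the pair equals $(u_t^k, v_t^k)$. Thus update
$p$ holds $v_t^k$ fixed, update $q$ holds $u_t^k$ fixed, and update $\ell$ results in
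$(u_t^k, v_t^k)$. By Lemma \ref{le:step},
\begin{equation} \label{shifted}
G^pv_t^k \ge 0, \qquad (G^q)^Tu_t^k \ge 0, \qquad (u_t^k)^TG^{\ell}v_t^k = 0.
\end{equation}

Now let $(U^k, V^k) \to (U, V)$ along a subsequence, so that $G^k \to G = UV^T - A$ along
it. The indices $p$, $q$ and $\ell$ differ from $k$ by at most $2r$, so $G^p$, $G^q$ and
$G^{\ell}$ also tend to $G$. In the limit, \eqref{shifted} becomes \eqref{kkt}.
\end{proof}

The theorem is also asserted in \cite{hvb} for other cyclic orders, with scaling, and
with finitely many substitutions. The same proof covers these.

\medskip
\noindent\textbf{Remark 1} (Order): We used only that the updates of $u_t$ and $v_t$
alternate, with gaps of at most $2r$. This holds for every cyclic order of the $2r$
vectors, including $u_1, \ldots, u_r, v_1, \ldots, v_r$.

\medskip
\noindent\textbf{Remark 2} (Scaling): Between updates, one may replace any pair
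$(u_t, v_t)$ by $(\gamma u_t, \gamma^{-1}v_t)$, with any $\gamma > 0$ and as often as one
likes. This leaves the error matrix unchanged, and the relations \eqref{shifted} are not
affected by positive multiples of $u_t^k$ and $v_t^k$.

\medskip
\noindent\textbf{Remark 3} (Substitutions): If zero pairs are replaced by other
nonnegative vectors finitely many times, we take the iterate after the last replacement
as the starting point.

\medskip
Since \eqref{shifted} holds before any limit is taken, it also tells us how soon
\eqref{kkt} is met approximately. The bound does not depend on the scaling of the pairs.

\begin{Theorem} \label{th:rate}
Let $N \ge 1$ and $\epsilon = 2\|G^0\|\sqrt{r/N}$. At the end of at least one of the first
$N$ sweeps of Algorithm \ref{alg:rri}, we have for all $t$
$$
\|[-Gv_t]_+\| \le \epsilon\|v_t\|, \qquad
\|[-G^Tu_t]_+\| \le \epsilon\|u_t\|, \qquad
|u_t^TGv_t| \le \epsilon\|u_t\|\|v_t\|.
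$$
\end{Theorem}

\begin{proof}
Put $f_s = \|G^{2rs}\|^2$. Since $\sum_{s=1}^N (f_{s-1} - f_{s+1}) \le f_0 + f_1 \le 2f_0$,
some $s$ in this sum has $f_{s-1} - f_{s+1} \le 2f_0/N$. Let $k = 2rs$. For
$|j - k| \le 2r$, the Cauchy-Schwarz inequality and \eqref{descent} give
$$
\|G^j - G^k\|^2 \le 2r(f_{s-1} - f_{s+1}) \le \epsilon^2.
$$
The three bounds follow once \eqref{shifted} is rewritten as
\begin{gather*}
-G^kv_t^k \le (G^p - G^k)v_t^k, \qquad -(G^k)^Tu_t^k \le (G^q - G^k)^Tu_t^k, \\
(u_t^k)^TG^kv_t^k = (u_t^k)^T(G^k - G^{\ell})v_t^k. \qedhere
\end{gather*}
\end{proof}

\subsection{The damped variant}

For a constant $\psi > 0$, the damped method of \cite{hvb} uses the updates
\begin{equation} \label{damped}
v_t \leftarrow \frac{[R_t^Tu_t + \psi v_t]_+}{\|u_t\|^2 + \psi}, \qquad
u_t \leftarrow \frac{[R_tv_t + \psi u_t]_+}{\|v_t\|^2 + \psi}.
\end{equation}
Its convergence theorem, Theorem 5.2 there, requires one more term in our computation.

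\begin{Theorem} \label{th:damped}
Theorem \ref{th:main} remains true for the updates \eqref{damped}.
\end{Theorem}

\begin{proof}
In the proof of Lemma \ref{le:step}, take $x = R_t^Tu_t + \psi v_t$, and let
$d = \hat v_t - v_t$ be the step. Then
$$
\hat G^Tu_t + \psi d = (\|u_t\|^2 + \psi)\hat v_t - x = [-x]_+,
$$
which is again nonnegative and orthogonal to $\hat v_t$. Therefore
$$
\|G\|^2 - \|\hat G\|^2 - \|G - \hat G\|^2 = -2u_t^T\hat Gd
= 2v_t^T[-x]_+ + 2\psi\|d\|^2 \ge 2\psi\|d\|^2,
$$
and similarly for an update of $u_t$. On summing, we see that both $G^{k+1} - G^k$ and the
step $d^k$ of update $k$ tend to zero. The three left-hand sides in \eqref{shifted}
acquire the additional terms $\psi d^p$, $\psi d^q$ and $\psi (d^{\ell})^Tz$, where
$z \in \{u_t^k, v_t^k\}$ is the vector produced by update $\ell$. These terms tend to zero
along a convergent subsequence, so the limit is still \eqref{kkt}.
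\end{proof}

\section{Example} \label{Se:example}

We show that a column can tend to zero without ever being zero. Let $r = 3$ and
$A = \mathrm{diag}(1,1,0,0)$. Let $e_1$, $e_2$ be the first two coordinate vectors of
$\mathbb{R}^4$ and $w = e_1 + e_2$. For $0 < c < \frac12$, start Algorithm \ref{alg:rri} at
$$
U = \big( e_1 \quad e_2 \quad w \big), \qquad
V(c) = \big( (1-2c)e_1 \quad (1-2c)e_2 \quad cw \big).
$$
For $t = 1, 2$, the residue $R_t$ is symmetric and
$[R_te_t]_+ = [e_t - cw]_+ = (1-c)e_t$. The updates therefore give $v_t = (1-c)e_t$ and
$u_t = e_t$. Then $R_3 = cA$, which gives $v_3 = \frac{c}{2}w$ and $u_3 = w$.

A sweep thus maps $(U, V(c))$ to $(U, V(c/2))$. Every subproblem met during the run has a
unique solution, and there is never a zero column to remove. But the limit $(U, V(0))$ has
$v_3 = 0$, so the cost there does not depend on $u_3$, and the uniqueness hypothesis of
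\cite[Proposition 2.7.1]{bertsekas} fails. Scaling cannot restore it, because the product
$u_3v_3^T$ tends to zero in any case. The proof of Theorem \ref{th:main} applies to this
run as to any other.

\section{Conclusion}

Each iterate of RRI after the first sweep satisfies the optimality conditions exactly,
provided that the error matrix in each condition is taken from a suitable neighboring
update. Successive error matrices approach each other, so all limit points are stationary,
whether or not some of their columns vanish. Like the theorem of \cite{hvb}, this is a
statement about limit points, and it does not assert that the whole sequence converges.

\begin{thebibliography}{99}

\bibitem{bertsekas}
D.~P. Bertsekas.
\emph{Nonlinear Programming}, second edition. Athena Scientific, 1999.

\bibitem{cichocki}
A.~Cichocki, R.~Zdunek and S.~Amari.
Hierarchical ALS algorithms for nonnegative matrix and 3D tensor factorization.
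\emph{Lecture Notes in Computer Science}, 4666:169--176, 2007.

\bibitem{espig}
M.~Espig, W.~Hackbusch and A.~Khachatryan.
On the convergence of alternating least squares optimisation in tensor format
representations. arXiv:1506.00062, 2015.

\bibitem{gillis}
N.~Gillis and F.~Glineur.
Nonnegative factorization and the maximum edge biclique problem. arXiv:0810.4225, 2008.

\bibitem{grippo}
L.~Grippo and M.~Sciandrone.
On the convergence of the block nonlinear Gauss-Seidel method under convex constraints.
\emph{Operations Research Letters}, 26:127--136, 2000.

\bibitem{hvb}
N.-D. Ho, P.~Van Dooren and V.~D. Blondel.
Descent methods for nonnegative matrix factorization. arXiv:0801.3199, 2008.

\bibitem{hou}
L.~Hou, D.~Chu and L.-Z. Liao.
Convergence of a fast hierarchical alternating least squares algorithm for nonnegative
matrix factorization.
\emph{IEEE Transactions on Knowledge and Data Engineering}, 36(1), 2024.

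\bibitem{leeseung}
D.~D. Lee and H.~S. Seung.
Learning the parts of objects by non-negative matrix factorization.
\emph{Nature}, 401:788--791, 1999.

\bibitem{paatero}
P.~Paatero and U.~Tapper.
Positive matrix factorization: a non-negative factor model with optimal utilization of
error estimates of data values. \emph{Environmetrics}, 5:111--126, 1994.

\bibitem{qi}
Q.~Qi, Z.~Chen and P.~G.~M. van der Heijden.
Maximum-distance nonnegative matrix factorization for unmixing highly mixed grain-size
distribution data. arXiv:2608.22681, 2026.

\bibitem{sano}
T.~Sano, T.~Migita and N.~Takahashi.
A novel update rule of HALS algorithm for nonnegative matrix factorization and Zangwill's
global convergence. \emph{Journal of Global Optimization}, 84:755--781, 2022.

\bibitem{tseng}
P.~Tseng.
Convergence of a block coordinate descent method for nondifferentiable minimization.
\emph{Journal of Optimization Theory and Applications}, 109:475--494, 2001.

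\end{thebibliography}

\end{document}
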